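# Stable Matchings with Ties, General Preference Lists, and Matroid Constraints in Sublinearly Many Rounds of Rank Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many times a clearinghouse must consult the two sides of a matching market before it can announce a stable matching. In one round it may ask polynomially many queries. With $m$ acceptable pairs, deferred acceptance can take $\Omega(m)$ rounds.

We give a randomized polynomial-time algorithm that is always correct and finds the resident-optimal stable matching in $O(m^{7/8}\log^2 m)$ expected rounds of choice queries. It applies to all substitutable and size-monotone choice functions. Without size-monotonicity, $\Omega(m/\log m)$ rounds are necessary. As a consequence, we solve the many-to-many super-stable matching problem with ties and matroid constraints on both sides, including its minimum-cost version, in $O(m^{7/8}\log^2 m)$ expected rounds of rank queries. No master list is assumed.

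## KEYWORDS

Stable matching; Matroid; Tie; Adaptive complexity

## 1 INTRODUCTION

The deferred acceptance algorithm of Gale and Shapley [12] needs very little access to the agents. It only asks which of the current offers they would keep. For this reason it extends to matroid constraints [10] and to substitutable choice functions [10, 13]. Each question, however, depends on the previous answer, and one chain of rejections can pass through a constant fraction of the $m$ acceptable pairs.

When preference lists contain ties, Irving [14] distinguished weak stability, strong stability, and super-stability. Kamiyama [15] gave polynomial-time algorithms for the last two in many-to-many markets with matroid constraints, assuming that the hospitals follow a master list. He asked whether his results extend to general preference lists. As far as polynomial time is concerned, the answer is now known to be positive [16, 17, 18].

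A master list also limits the amount of interaction. The algorithms of [15] have one phase for each tie of the master list, and they never revise an earlier phase. For super-stability, a phase takes a constant number of rounds of rank queries. General lists provide no such schedule, since the order in which pairs get rejected must itself be discovered. To our knowledge, no bound of $O(m^{1-c})$ rounds with $c>0$ was known for general lists under matroid constraints, even without ties.

The closest earlier result is due to Feder, Megiddo, and Plotkin [9]. Building on the theory of nonexpansive networks [8, 20], they solved the classical stable matching problem in $\tilde O(\sqrt m)$ parallel time by an interior-point method. Their method starts from explicit preference lists, whereas a general matroid cannot be learned from polynomially many queries. For matroid intersection, which involves no preferences, sublinear-round algorithms were given by Blikstad [1] and by Blikstad and Tu [2]. A polynomial lower bound for that problem was given by Chakrabarty, Chen, and Khanna [5].

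This paper shows that $O(m^{7/8}\log^2 m)$ expected rounds suffice for general preference lists. The central result, Theorem 4.7, computes the least fixed point of any monotone map on a Boolean lattice that does not expand Hamming distances. It yields the following within this number of rounds and in expected polynomial time.

- For substitutable and size-monotone choice functions, we obtain the resident-optimal stable matching, a description of all stable matchings, and a minimum-cost stable matching (Theorem 5.1). We also decide existence in non-bipartite markets (Corollary 5.2).
- For matroids with ties, given by rank oracles, we find a minimum-cost super-stable matching or show that none exists (Theorem 6.2). We also find a weakly stable matching of at least $2/3$ of the maximum size (Corollary 6.3).

Proposition 5.3 shows that size-monotonicity cannot be dropped. Our bounds count rounds of queries. The computation between rounds is polynomial but sequential, so we do not claim a bound on parallel running time. We use rank oracles where [15] uses independence oracles, and we do not treat strong stability.

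As in [9], we follow a path in a continuous relaxation. We smooth the relaxation by noise and reuse the samples of one round at many nearby points by reweighting them. This device comes from parallel convex and submodular optimization [3, 4, 6]. Used directly, it gives about $m$ rounds here. The saving comes from two further ingredients. First, a query is a threshold set, so it is sensitive only to the relative motion of coordinates that lie near a common threshold. Second, a pairwise attraction between coordinates slows down exactly this motion, and it is weak enough not to change the answer.

## 2 PRELIMINARIES

We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$. Let $G$ be a bipartite graph between a set $R$ of residents and a set $H$ of hospitals. Its edge set is $E$, and $m:=|E|\ge2$. For $F\subseteq E$, let $F(v)$ be the set of edges of $F$ at a vertex $v$.

Each side $i\in\{R,H\}$ has a matroid $\mathbf M_i$ on $E$ and a weak order $\succsim_i$ on $E$. A *matching* is a common independent set of the two matroids. Let $M$ be a matching and let $e\in E\setminus M$. Side $i$ *weakly prefers* (resp., *strongly prefers*) $e$ on $M$ if one of the following holds.

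- **(P1)** $M+e$ is independent in $\mathbf M_i$.
- **(P2)** For some $f\in M$, the set $M+e-f$ is independent in $\mathbf M_i$ and $e\succsim_i f$ (resp., $e\succ_i f$).

A matching is *super-stable* if no edge outside it is weakly preferred by both sides. It is *weakly stable* if no edge outside it is strongly preferred by both sides.

We also use a more general model of strict preferences. A *choice function* is a map $C:2^E\to2^E$ with $C(X)\subseteq X$. Consider the following conditions for all $X\subseteq Y\subseteq E$.

- **(C1)** (Substitutability) $X\setminus C(X)\subseteq Y\setminus C(Y)$.
- **(C2)** (Size-monotonicity) $|C(X)|\le|C(Y)|$.

Given choice functions $C_R$ and $C_H$, we say that side $i$ *rejects* $e\notin M$ *at* $M$ if $e\notin C_i(M+e)$. A set $M$ is a *stable matching* if $C_R(M)=C_H(M)=M$ and every edge outside $M$ is rejected at $M$ by some side. A stable matching $M$ is *resident-optimal* if $C_R(M\cup N)=M$ for every stable matching $N$.

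A *round* is a list of oracle queries submitted together. We call a problem *solvable in $t$ rounds* if it has a randomized algorithm that always answers correctly, uses at most $t$ rounds in expectation, and uses polynomially many queries and operations in expectation. We count a real arithmetic operation, an evaluation of an elementary function, and a toss of a biased coin as one operation each.

### 2.1 Notation

Let $U$ be a finite set, and let $\chi(T)$ be the characteristic vector of $T\subseteq U$. For $x\in\mathbb R^U$ and $\theta\in\mathbb R$, define $T_\theta(x):=\{u\in U\mid x_u>\theta\}$.

Define $\sigma(x):=1/(1+\exp(-x))$. Then $\sigma'=\sigma(1-\sigma)\le1/4$, the derivative of $\tanh(x/2)$ is $2\sigma'(x)$, and
$$\tfrac14\exp(-|x|)\le\sigma'(x)\le\exp(-|x|).\tag{1}$$

Throughout, $\xi\in\mathbb R^U$ is a random vector whose coordinates are independent and have distribution function $\sigma$. Thus $T_\theta(z+\xi)$ contains each $u$ independently with probability $\sigma(z_u-\theta)$. We use the standard facts
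$$\mathbb E\xi_u=0,\qquad \mathbb E\xi_u^2=\frac{\pi^2}3<4,\qquad \mathbb E\exp(t\xi_u)=\frac{\pi t}{\sin\pi t}\le1+2t^2\quad(0<t\le\tfrac18).\tag{2}$$

### 2.2 Example

Suppose that each resident $r$ has a matroid and a weak order on $E(r)$. Let $\mathbf M_R$ be the direct sum of these matroids, and obtain $\succsim_R$ by concatenating the residents' lists. Every circuit of $\mathbf M_R$ lies in one set $E(r)$, so comparisons between edges of different residents play no role. The model of [15] is the case in which $\succsim_H$ compares edges through a master list of their residents. We allow any $\succsim_H$, and hence a separate list for each hospital.

Conditions (C1) and (C2) also hold for choice functions induced by $\mathrm M^\natural$-concave valuations with unique maximizers. These describe many distributional constraints [19].

## 3 MATROIDS AND NONEXPANSIVE MAPS

We call $\Phi:2^U\to2^U$ *admissible* if the following hold for all $T\subseteq T'\subseteq U$.

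- **(A1)** $\Phi(T)\subseteq\Phi(T')$.
- **(A2)** $|\Phi(T')|-|\Phi(T)|\le|T'|-|T|$.

Comparing two arbitrary sets with their union gives $|\Phi(T)\triangle\Phi(T')|\le|T\triangle T'|$. The facts in this section belong to the fixed-point theory of stable matchings [8, 10, 13]. We prove them in the forms that we need.

**Lemma 3.1.** *Let $C$ satisfy (C1) and (C2), and let $M\subseteq X$. Then $C(X)=M$ if and only if $C(M)=M$ and $e\notin C(M+e)$ for every $e\in X\setminus M$.*

*Proof.* Suppose that $C(X)=M$ and $M\subseteq Z\subseteq X$. Then (C1) gives $M\subseteq C(Z)$, and (C2) gives $|C(Z)|\le|M|$. Hence $C(Z)=M$, which proves one direction. In the other direction, (C1) gives $C(X)\subseteq M$, and (C2) gives $|C(X)|\ge|M|$. ∎

Let $C_R$ and $C_H$ satisfy (C1) and (C2). Let $U$ consist of two copies of $E$, and write its subsets as pairs. Define the *market map*
$$\Phi(X,Y):=\bigl(Y\setminus C_H(Y),\ X\cup C_R(E\setminus X)\bigr).\tag{3}$$

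**Lemma 3.2.** *The market map is admissible. A pair $(X,Y)$ is a fixed point if and only if $X\subseteq Y$ and the set $M:=Y\setminus X$ satisfies the following conditions.*

- *$C_R(M)=C_H(M)=M$.*
- *Side $H$ rejects every edge of $X$ at $M$.*
- *Side $R$ rejects every edge of $E\setminus Y$ at $M$.*

*The stable matchings are exactly the sets $Y\setminus X$ given by fixed points. The least fixed point gives the resident-optimal one.*

*Proof.* Conditions (C1) and (C2) say that $Z\mapsto Z\setminus C_i(Z)$ is admissible. Complementing both the argument and the value preserves admissibility. Hence both components of (3) are admissible, and so is $\Phi$.

The pair $(X,Y)$ is fixed exactly when $X\subseteq Y$ and $C_H(Y)=Y\setminus X=C_R(E\setminus X)$. Lemma 3.1 turns this into the stated conditions, which imply that $M$ is stable. Conversely, given a stable matching $M$, let $X$ consist of the edges rejected by $H$ at $M$, and put $Y:=X\cup M$.

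Finally, let $(X_0,Y_0)$ be the least fixed point and let $M_0:=C_R(E\setminus X_0)$. Every stable matching $N$ lies in $E\setminus X_0$. Thus Lemma 3.1 gives $C_R(M_0\cup N)=M_0$. ∎

Given a matroid with rank function $\mathbf r$ and a linear order $>$ on $E$, write $X_{>e}:=\{f\in X\mid f>e\}$. The *greedy choice function* is
$$C(X):=\{e\in X\mid \mathbf r(X_{>e}+e)>\mathbf r(X_{>e})\}.$$
It can be evaluated by one round of at most $m$ rank queries.

**Lemma 3.3.** *The greedy choice function satisfies (C1) and (C2), and $C(M)=M$ exactly when $M$ is independent. For an independent set $M$ and $e\notin M$, we have $e\notin C(M+e)$ if and only if $M+e$ contains a circuit whose other elements $f$ all satisfy $f>e$.*

*Proof.* An element $e\in X$ is discarded exactly when $X_{>e}$ spans it. This gives (C1) and the last assertion. The remaining assertions follow from $|C(X)|=\mathbf r(X)$. ∎

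In the rest of this section, $\Phi$ is any admissible map. Define $S_0:=\emptyset$ and $S_{t+1}:=\Phi(S_t)$. This sequence increases to a fixed point $S$. By induction, $S\subseteq T$ whenever $\Phi(T)\subseteq T$. In particular, $S$ is the least fixed point.

**Lemma 3.4.** *For every $T\subseteq U$ and $t\ge0$,*
$$|\Phi(T)\setminus S|\le|T\setminus S|\qquad\text{and}\qquad|S_{t+1}\setminus\Phi(T)|\le|S_t\setminus T|.$$

*Proof.* Apply (A2) to $S\subseteq S\cup T$ and to $S_t\cap T\subseteq S_t$. Then use $\Phi(S_t\cap T)\subseteq\Phi(T)\subseteq\Phi(S\cup T)$. ∎

**Lemma 3.5.** *One round of at most $|U|+1$ queries to $\Phi$ decides whether a given set $T$ equals $S$.*

*Proof.* Query $T$ and all sets $T-u$ with $u\in T$. We may assume that $\Phi(T)=T$. Form a digraph on $T$ with an arc from $u$ to $v$ whenever $v\notin\Phi(T-u)$. Loops count as cycles.

If this digraph has a cycle with vertex set $Z$, then $\Phi(T\setminus Z)\subseteq T\setminus Z$. Hence $S\ne T$.

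Conversely, suppose that $S\ne T$. For $u\in T\setminus S$, we have $S\subseteq\Phi(T-u)\subseteq T$. Applying (A2) to $S\subseteq T-u$ gives $|\Phi(T-u)|<|T|$. Thus every vertex of $T\setminus S$ has an arc into $T\setminus S$, so there is a cycle. ∎

For $u\in U$, the map $T\mapsto\Phi(T)+u$ is admissible. Let $S^u$ be its least fixed point.

**Lemma 3.6.** *A set $T$ is a fixed point of $\Phi$ if and only if $S\subseteq T$ and every $u\in T$ satisfies $\Phi(S^u)=S^u\subseteq T$.*

*Proof.* Let $T$ be a fixed point and let $u\in T$. Then $\Phi(T)+u=T$, so $S^u\subseteq T$. Condition (A2) gives $|\Phi(S^u)|\ge|S^u|$. Since $\Phi(S^u)\subseteq S^u$, equality holds.

Conversely, a set with the stated properties is a union of fixed points. If $T_1$ and $T_2$ are fixed points, then $\Phi(T_1\cup T_2)\supseteq T_1\cup T_2$ by (A1). Applying (A2) to $T_1\subseteq T_1\cup T_2$ forces equality. ∎

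## 4 LEAST FIXED POINTS

Let $\Phi$ be an admissible map on a set $U$ of size $n\ge2$, with least fixed point $S$. This section gives an algorithm for finding $S$ (see Algorithm 1). Define
$$\eta:=\lceil8\sqrt n\rceil,\qquad W:=\eta\lceil13+5\ln n\rceil,\qquad h:=\frac{\eta^{1/4}}{60W\sqrt n}.$$
We extend $\Phi$ to real vectors and then smooth the extension:
$$F(x):=\int_0^W\chi\bigl(\Phi(T_\theta(x))\bigr)\,d\theta,\qquad \bar F(z):=\mathbb E\,F(z+\xi).$$
The algorithm follows the solution of
$$z-\bar F(z)+\lambda\rho(z)=0,\qquad\text{where}\quad\rho_u(z):=z_u+\frac\eta n\sum_{v\in U}\tanh\frac{z_u-z_v}2,\tag{4}$$
as $\lambda$ decreases from $\lambda_0:=W/h$ to $\eta^{-2}$. The sum in $\rho$ is the pairwise attraction mentioned in Section 1. The schedule is
$$\Lambda:=\ln(\eta^2\lambda_0),\qquad t^*:=\lceil\Lambda/h\rceil,\qquad K:=8\eta^2W,\qquad\lambda_k:=\lambda_0\exp\Bigl(-\frac{k\Lambda}{t^*K}\Bigr).$$
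Note that $\lambda_{t^*K}=\eta^{-2}$. For sampling, define
$$\alpha:=\frac h{2\eta^2},\qquad\beta:=\frac1{4(n+1)t^*K},\qquad q:=\Bigl\lceil\frac2\alpha+\sqrt{200n}\Bigr\rceil,\qquad\nu:=\Bigl\lceil\frac{12nW^2}{\alpha^2\beta}\Bigr\rceil.$$
A *batch at* $a\in\mathbb R^U$ consists of $\nu$ independent samples of $T_\theta(a+\xi)$ for each multiple $\theta$ of $1/q$ in $[-1,W+1]$.

**Algorithm 1:**

1. Set $y^0:=0$ and $k:=0$.
2. Repeat Steps 3 and 4 exactly $t^*$ times.
3. Set $a:=y^k$. Draw $K$ independent batches at $a$. In one round, query $\Phi$ on every set in them.
4. For each of these batches in turn, do the following.
   - Use the batch to compute the estimate $f^k$ of $\bar F(y^k)$ described in Lemma 4.5.
   - Compute $y^k-\dfrac{y^k-f^k+\lambda_{k+1}\rho(y^k)}{2\eta^2\lambda_{k+1}}$, and obtain $y^{k+1}$ by truncating each coordinate to $[0,W]$.
   - Set $k:=k+1$.
5. Output $\{u\in U\mid y^k_u>W/2\}$.

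We have $\Lambda=O(\log n)$ and $1/h=O(n^{7/8}\log n)$. Hence the number of rounds is
$$t^*=O(n^{7/8}\log^2n).$$
The numbers $K$, $q$, and $\nu$ are polynomial in $n$, so the numbers of queries and operations are polynomial too. It remains to show that the output is likely to be $S$.

### 4.1 The path and its endpoint

**Lemma 4.1.** *The map $\bar F$ is smooth and takes values in $[0,W]^U$. Its Jacobian $J$ is nonnegative, and all row sums and column sums of $J$ are at most $1$.*

*Proof.* The vector $\mathbb E\,\chi(\Phi(T_\theta(z+\xi)))$ is a polynomial in the numbers $\sigma(z_u-\theta)$. Integrating over $\theta$ shows that $\bar F$ is smooth and has the stated range.

By (A1), $F$ is monotone. For $c\ge0$, shifting the interval of integration gives $F(x+c\mathbf 1)\le F(x)+c\mathbf 1$. Moreover,
$$\|F(x)-F(x')\|_1\le\int_0^W|T_\theta(x)\triangle T_\theta(x')|\,d\theta\le\|x-x'\|_1.$$
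These three properties pass to $\bar F$. They give, respectively, nonnegativity, the bound on row sums, and the bound on column sums. ∎

Define
$$\Gamma_\lambda(z):=z-\frac{z-\bar F(z)+\lambda\rho(z)}{2\eta^2\lambda}.$$

**Lemma 4.2.** *For $\lambda\ge\eta^{-2}$, the map $\Gamma_\lambda$ is a contraction in the maximum norm with factor $1-1/(2\eta^2)$. Equation (4) has a unique solution $z(\lambda)$. This solution is continuously differentiable in $\lambda$, and $0\le z_u(\lambda)\le W/(1+\lambda)$ for every $u$.*

*Proof.* The Jacobian of the left-hand side of (4) is
$$D=(I-J)+\lambda I+\frac{\lambda\eta}nL,\tag{5}$$
where $L$ is the Laplacian of the complete graph on $U$ with edge weights $2\sigma'(z_u-z_v)$.

By Lemma 4.1, the off-diagonal entries of $D$ are nonpositive and its row sums are at least $\lambda$. Its diagonal entries are at most $1+\lambda+\lambda\eta/2\le2\eta^2\lambda$. Hence the Jacobian of $\Gamma_\lambda$ is nonnegative and has row sums at most $1-1/(2\eta^2)$. This proves the contraction property, and therefore existence and uniqueness. Since $D$ is invertible, the implicit function theorem gives differentiability.

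At a largest coordinate $u$ of $z=z(\lambda)$, the sum in $\rho_u$ is nonnegative. Thus $(1+\lambda)z_u\le\bar F_u(z)\le W$. At a smallest coordinate, the sum is nonpositive, so $(1+\lambda)z_u\ge\bar F_u(z)\ge0$. ∎

The next lemma says that the noise does not destroy the answer, although $W$ is only about $\sqrt n$ and the chain $(S_t)$ can have length $n$.

**Lemma 4.3.** *Let $z:=z(\eta^{-2})$. Then $z_u\le0.4W$ for $u\notin S$, and $z_u\ge0.6W$ for $u\in S$.*

*Proof.* Fix $x\in\mathbb R^U$. For each $u$, the thresholds $\theta\in(0,W)$ with $u\in\Phi(T_\theta(x))$ form an initial interval of length $F_u(x)$. Therefore
$$\Phi(T_\theta(x))=T_\theta(F(x))\quad\text{for all but finitely many }\theta\in(0,W).\tag{6}$$
Also, (4) gives $\bar F_u(z)=z_u+\rho_u(z)/\eta^2$, where $|\rho_u(z)-z_u|\le\eta$.

We first consider the elements outside $S$. Apply the first inequality of Lemma 3.4 to $T_\theta(x)$, multiply by $\exp(\theta/\eta)/\eta$, and integrate over $(0,W)$. By (6),
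$$\sum_{u\notin S}\bigl(\exp(F_u(x)/\eta)-1\bigr)\le\sum_{u\notin S}\exp(x_u/\eta).$$
Put $x=z+\xi$ and $\zeta_u:=z_u/\eta$. Taking expectations and using Jensen's inequality and (2), we obtain
$$\sum_{u\notin S}\exp(\bar F_u(z)/\eta)\le n+\Bigl(1+\frac2{\eta^2}\Bigr)\sum_{u\notin S}\exp(\zeta_u).$$
On the other hand, $\bar F_u(z)/\eta\ge\zeta_u+(\zeta_u-1)/\eta^2$. Hence
$$\exp(\bar F_u(z)/\eta)\ge\exp(\zeta_u)\Bigl(1+\frac{\zeta_u-1}{\eta^2}\Bigr).$$
Together these give
$$\sum_{u\notin S}(\zeta_u-3)\exp(\zeta_u)\le n\eta^2.$$
Every summand is at least $-\exp(2)>-8$. Since $\eta\le9\sqrt n$, every summand is therefore at most $n(\eta^2+8)\le89n^2$. It follows that $\zeta_u\le5+2\ln n$, and so $z_u\le0.4W$.

We next consider $u\in S$. Choose $t$ with $u\in S_{t+1}\setminus S_t$. Define
$$\omega(\theta):=\min\{1,\max\{0,1-\theta/W\}\},\qquad\gamma(s):=\int_s^\infty\omega(\theta)\,d\theta.$$
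The function $\gamma$ is nonnegative, convex, and $1$-Lipschitz, and its derivative is $(1/W)$-Lipschitz. Apply the second inequality of Lemma 3.4 to $T_\theta(x)$, multiply by $\omega(\theta)$, and integrate over $(0,W)$. By (6),
$$\sum_{v\in S_{t+1}}\gamma(F_v(x))\le\sum_{v\in S_t}\gamma(x_v).$$
Put $x=z+\xi$ and take expectations. Use Jensen's inequality on the left, and Taylor's bound with (2) on the right. This gives
$$\sum_{v\in S_{t+1}}\gamma(\bar F_v(z))\le\sum_{v\in S_t}\gamma(z_v)+\frac{2n}W.$$
Since $|\bar F_v(z)-z_v|\le2W/\eta^2$ and $W^2\ge\eta^2\ge64n$, we conclude that
$$\gamma(z_u)\le\sum_{v\in S_{t+1}\setminus S_t}\gamma(z_v)\le\frac{2nW}{\eta^2}+\frac{2n}W\le\frac W{16}.$$
On $[0,W]$ we have $\gamma(s)=(W-s)^2/(2W)$. Thus $z_u\ge(1-1/\sqrt8)W>0.6W$. ∎

### 4.2 The progress made in one round

For $a,d\in\mathbb R^U$, define
$$\mathcal D_a(d):=\sum_{\{u,v\}\subseteq U}\exp(-|a_u-a_v|)\,(d_u-d_v)^2.$$
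For fixed $a$, the function $\sqrt{\mathcal D_a}$ is a seminorm. We say that $y$ is *visible from* $a$ if $d:=y-a$ satisfies
$$\|d\|_\infty\le1\qquad\text{and}\qquad\|d\|_\infty\sqrt{\mathcal D_a(d)}\le\frac1{200}.$$
We show that a long piece of the path is visible from its starting point, and that a batch at $a$ suffices to estimate $\bar F$ at a visible point.

**Lemma 4.4.** *Let $\lambda\ge\lambda'\ge\eta^{-2}$ and $\delta:=\ln(\lambda/\lambda')$. Then $\|z(\lambda)-z(\lambda')\|_\infty\le2W\delta$. If moreover $\delta\le h$, $\|a-z(\lambda)\|_\infty\le h$, and $\|y-z(\lambda')\|_\infty\le h$, then $y$ is visible from $a$.*

*Proof.* Parametrize the path by $s=-\ln\lambda$, and write $\dot z$ for its derivative. Differentiating (4) gives
$$D\dot z=\lambda\rho(z),$$
with $D$ as in (5). By Lemma 4.2, $\|\rho(z)\|_\infty\le W+\eta\le2W$.

Let $u$ maximize $|\dot z_u|$. The signs and row sums of $D$ give $|(D\dot z)_u|\ge\lambda|\dot z_u|$. Hence $\|\dot z\|_\infty\le2W$, which proves the first assertion.

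Next, Lemma 4.1 gives
$$\dot z^\top J\dot z\le\sum_{u,v}J_{uv}\frac{\dot z_u^2+\dot z_v^2}2\le\|\dot z\|_2^2.$$
Therefore (1) and (5) yield
$$\frac{\lambda\eta}{2n}\mathcal D_z(\dot z)\le\dot z^\top D\dot z=\lambda\,\dot z^\top\rho(z)\le4\lambda nW^2.$$
That is, $\mathcal D_z(\dot z)\le8n^2W^2/\eta$ at every point of the path.

Now assume the additional hypotheses. Every path point $z$ between $z(\lambda)$ and $z(\lambda')$ satisfies $\|z-a\|_\infty\le3Wh\le1/2$. Hence $\mathcal D_a(\dot z)\le3\mathcal D_z(\dot z)\le25n^2W^2/\eta$. Integration gives
$$\sqrt{\mathcal D_a\bigl(z(\lambda')-z(\lambda)\bigr)}\le\frac{5hnW}{\sqrt\eta}.$$
Write $d:=y-a=z(\lambda')-z(\lambda)+b$. Then $\|b\|_\infty\le2h$, so $\sqrt{\mathcal D_a(b)}\le3nh\le hnW/\sqrt\eta$. Thus $\|d\|_\infty\le3Wh\le1$ and
$$\|d\|_\infty\sqrt{\mathcal D_a(d)}\le\frac{18h^2nW^2}{\sqrt\eta}=\frac1{200}.\qquad∎$$

**Lemma 4.5.** *Fix $a$ and a point $y$ visible from $a$. From a batch at $a$ and the values of $\Phi$ on it, we can compute in polynomial time a vector $f$ such that $\|f-\bar F(y)\|_\infty\le\alpha$ with probability at least $1-\beta$.*

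*Proof.* Define $g(\theta):=\mathbb E\,\chi(\Phi(T_\theta(y+\xi)))$. Each coordinate of $g$ is nonincreasing and lies in $[0,1]$. Let $\Theta:=\{1/q,2/q,\dots,W\}$. Then
$$\Bigl\|\bar F(y)-\frac1q\sum_{\theta\in\Theta}g(\theta)\Bigr\|_\infty\le\frac1q\le\frac\alpha2.\tag{7}$$

Fix $\theta\in\Theta$ and put $d:=y-a$. Define
$$w_u:=\exp(-|a_u-\theta|),\qquad\ell:=\sum_uw_u,\qquad c^*:=\frac1\ell\sum_uw_ud_u,\qquad V:=\sum_uw_u(d_u-c^*)^2.$$
We bound $V$ in two ways. First, $V\le\ell\|d\|_\infty^2$. Second, $w_uw_v\le\exp(-|a_u-a_v|)$, so
$$V=\frac1\ell\sum_{\{u,v\}}w_uw_v(d_u-d_v)^2\le\frac{\mathcal D_a(d)}\ell.$$
Multiplying the two bounds and using visibility gives $V\le1/200$.

Let $c\in[-1,1]$ be a multiple of $1/q$ nearest to $c^*$. Then
$$\sum_uw_u(d_u-c)^2=V+\ell(c-c^*)^2\le\frac1{200}+\frac n{q^2}\le\frac1{100}.\tag{8}$$

We estimate $g(\theta)$ from the samples with threshold $\theta-c$. Such a sample contains $u$ with probability $p_u:=\sigma(a_u-\theta+c)$. The desired probability is $p'_u:=\sigma(a_u-\theta+d_u)$. Since $|c|,|d_u|\le1$, inequality (1) gives
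$$|p'_u-p_u|\le\exp(1)\,w_u|d_u-c|,\qquad p_u(1-p_u)\ge\frac{w_u}{4\exp(1)}.$$
For a sample $T$, define the likelihood ratio
$$Z(T):=\prod_{u\in T}\frac{p'_u}{p_u}\prod_{u\notin T}\frac{1-p'_u}{1-p_u}.$$
Then $Z(T)\chi(\Phi(T))$ has mean $g(\theta)$. By independence and (8),
$$\mathbb E\,Z(T)^2=\prod_u\Bigl(1+\frac{(p'_u-p_u)^2}{p_u(1-p_u)}\Bigr)\le\exp\Bigl(\frac{4\exp(3)}{100}\Bigr)<3.$$

Let $\hat g(\theta)$ be the average of $Z(T)\chi(\Phi(T))$ over these $\nu$ samples, and put $f:=\frac1q\sum_{\theta\in\Theta}\hat g(\theta)$. Each coordinate of $\hat g(\theta)$ has standard deviation at most $\sqrt{3/\nu}$. By the triangle inequality, which needs no independence between thresholds, each coordinate of $f$ has standard deviation at most $W\sqrt{3/\nu}$. Chebyshev's inequality and a union bound give
$$\Pr\bigl[\|f-\mathbb Ef\|_\infty>\alpha/2\bigr]\le\frac{12nW^2}{\nu\alpha^2}\le\beta.$$
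Together with (7), this proves the lemma. ∎

If Algorithm 1 ever reaches a point that is not visible from the current $a$, it uses $f^k:=0$.

**Lemma 4.6.** *Algorithm 1 outputs $S$ with probability at least $1-1/(4(n+1))$.*

*Proof.* We maintain the invariant
$$\|y^k-z(\lambda_k)\|_\infty\le h.\tag{9}$$
It holds for $k=0$, since Lemma 4.2 gives $\|z(\lambda_0)\|_\infty\le W/\lambda_0=h$.

Suppose that (9) holds up to index $k$. The current point $a$ equals $y^j$ for some $j$ with $0\le k-j<K$. Hence $\ln(\lambda_j/\lambda_k)\le\Lambda/t^*\le h$. By Lemma 4.4, $y^k$ is visible from $a$.

The batches already used determine both $a$ and $y^k$. Conditional on them, the next batch still has the distribution of a batch at $a$. Thus Lemma 4.5 gives $\|f^k-\bar F(y^k)\|_\infty\le\alpha$ with conditional probability at least $1-\beta$. Assume that this event occurs.

By Lemma 4.4, $\|z(\lambda_k)-z(\lambda_{k+1})\|_\infty\le2Wh/K=h/(4\eta^2)$. Since $2\eta^2\lambda_{k+1}\ge2$, the vector computed before truncation is within $\alpha/2$ of $\Gamma_{\lambda_{k+1}}(y^k)$. Truncation does not increase its distance from $z(\lambda_{k+1})\in[0,W]^U$. Therefore Lemma 4.2 gives
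$$\|y^{k+1}-z(\lambda_{k+1})\|_\infty\le\Bigl(1-\frac1{2\eta^2}\Bigr)\Bigl(h+\frac h{4\eta^2}\Bigr)+\frac\alpha2\le h.$$

Consequently, (9) holds at the end with probability at least $1-t^*K\beta=1-1/(4(n+1))$. Since $h<0.1W$, Lemma 4.3 then shows that the output is $S$. ∎

**Theorem 4.7.** *Let $\Phi$ be an admissible map on a set of size $n\ge2$. Finding its least fixed point is solvable in $O(n^{7/8}\log^2n)$ rounds of queries to $\Phi$. Within the same bound, we can find a system of constraints of the forms $x_u=0$, $x_u=1$, and $x_u\le x_v$ whose $0$–$1$ solutions are exactly the characteristic vectors of the fixed points.*

*Proof.* Run Algorithm 1 simultaneously on $\Phi$ and on the $n$ maps $T\mapsto\Phi(T)+u$. Check the outputs by Lemma 3.5, and repeat if any check fails. By Lemma 4.6, the expected number of repetitions is less than two. We thus obtain $S$ and all sets $S^u$, and one more round gives all sets $\Phi(S^u)$.

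Impose $x_u=1$ for $u\in S$, impose $x_u=0$ when $\Phi(S^u)\ne S^u$, and impose $x_u\le x_v$ for $v\in S^u$. By Lemma 3.6, this system has the required solutions. ∎

## 5 STABLE MATCHINGS

We now apply Theorem 4.7 to choice functions. Edge costs are arbitrary rational numbers, and running times are polynomial in their encoding length.

**Theorem 5.1.** *Suppose that $C_R$ and $C_H$ are substitutable and size-monotone. Finding the resident-optimal stable matching, a polynomial-size description of all stable matchings, and a minimum-cost stable matching is solvable in $O(m^{7/8}\log^2m)$ rounds of choice queries.*

*Proof.* The market map (3) has a ground set of size $2m$, and a query to it consists of two simultaneous choice queries. Lemma 3.2 and Theorem 4.7 give the first two outputs.

The cost of the matching given by a fixed point $(X,Y)$ is the cost of $Y$ minus the cost of $X$. This is linear in the characteristic vector of $(X,Y)$. Minimizing a linear function over the system of Theorem 4.7 is a minimum-weight closure problem. It is solved by a minimum cut [21], without further queries. ∎

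The description also handles non-bipartite markets, for which a sequential algorithm was given by Fleiner [11]. Let $G$ be any loopless graph in which each vertex $v$ has a choice function $C_v$ on $E(v)$. Call $M\subseteq E$ *stable* if $C_v(M(v))=M(v)$ for all $v$, and every $e\notin M$ has an end $v$ with $e\notin C_v(M(v)+e)$.

**Corollary 5.2.** *If all functions $C_v$ are substitutable and size-monotone, then finding a stable set or showing that none exists is solvable in $O(m^{7/8}\log^2m)$ rounds of choice queries.*

*Proof.* Replace each edge by two opposite arcs, and write $\bar a$ for the reverse of an arc $a$. Let $C_R$ apply each $C_v$ to the arcs leaving $v$, and let $C_H$ apply it to the arcs entering $v$. Both satisfy (C1) and (C2). Consider the fixed points $(X,Y)$ of their market map such that
$$a\in X\iff\bar a\notin Y\qquad\text{for every arc }a.\tag{10}$$

For such a fixed point, $Y\setminus X$ is closed under reversal. Its underlying edge set is stable by Lemma 3.2.

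Conversely, let $M$ be stable. For each $e\notin M$, put into $X$ one arc of $e$ that points to an end rejecting $e$. Obtain $Y$ by adding to $X$ both arcs of every edge in $M$. This pair satisfies (10), and it is a fixed point by Lemma 3.2.

Adding (10) to the system of Theorem 4.7 gives an instance of 2-SAT, which we solve in polynomial time. ∎

The following standard hidden-chain argument shows that size-monotonicity is essential.

**Proposition 5.3.** *Suppose that $C_H$ is only required to be substitutable. Every randomized algorithm that uses polynomially many choice queries and finds the resident-optimal stable matching with probability at least $2/3$ needs $\Omega(m/\log m)$ rounds in the worst case.*

*Proof.* Let $|U|=n$ be divisible by four. Choose distinct elements $u_1,\dots,u_{n/4}$ uniformly at random, and put $P_t:=\{u_1,\dots,u_t\}$. If $|T|>n/2$, define $\Psi(T):=U$. Otherwise define $\Psi(T):=P_{\min\{t+1,n/4\}}$, where $t$ is largest with $P_t\subseteq T$. The map $\Psi$ is monotone, and its least fixed point is $P_{n/4}$.

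Give each resident $u\in U$ two edges $a_u$ and $b_u$, so that $m=2n$. She chooses one available edge and prefers $b_u$. From a set $X$, side $H$ keeps all edges $a_u$, and it discards $b_v$ exactly when $v\in\Psi(\{u\mid a_u\in X\})$. This choice function is substitutable, and one query to $\Psi$ evaluates it. The stable matchings are the sets $\{a_u\mid u\in T\}\cup\{b_u\mid u\notin T\}$ with $\Psi(T)=T$. The resident-optimal one has $T=P_{n/4}$.

By averaging, it suffices to consider a deterministic algorithm with at most $Q$ queries and $r$ rounds. Put $k:=\lceil\log_{3/2}(4Q)\rceil$, and suppose that $rk<n/4$. Call round $j$ *good* if none of its queries of size at most $n/2$ contains $P_{jk}$.

The elements $u_1,\dots,u_{(j-1)k}$ determine whether the first $j-1$ rounds are good. If they are good, these elements also determine the queries of round $j$. A fixed set of size at most $n/2$ contains the next $k$ elements with probability at most $(2/3)^k$. Hence some round fails to be good with probability at most $1/4$.

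If all rounds are good, the output does not depend on $u_{n/4}$, so it is correct with conditional probability at most $1/3$. The success probability is thus at most $1/4+1/3<2/3$. Therefore $r\ge n/(4k)$. ∎

## 6 SUPER-STABLE MATCHINGS

We return to two matroids with weak orders. Fix a linear order on $E$. For each side $i$, obtain $>_i^+$ by breaking the ties of $\succsim_i$ according to this order, and obtain $>_i^-$ by using its reverse. Let $\Phi^+$ and $\Phi^-$ be the market maps of the corresponding greedy choice functions.

**Algorithm 2:**

1. Apply Theorem 4.7 to $\Phi^+$ and $\Phi^-$, and take the union of the two constraint systems.
2. If the resulting system has no solution, output **null**.
3. Otherwise, find a solution $(X,Y)$ minimizing the cost of $Y$ minus the cost of $X$, and output $Y\setminus X$.

Viewing super-stable matchings as an intersection over tie-breakings goes back to Spieker [22]. We need the following version for fixed points.

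**Lemma 6.1.** *A set $M$ is a super-stable matching if and only if $M=Y\setminus X$ for a common fixed point $(X,Y)$ of $\Phi^+$ and $\Phi^-$.*

*Proof.* Let $M$ be a matching and let $e\notin M$. Side $i$ does not weakly prefer $e$ exactly when $M+e$ contains a circuit of $\mathbf M_i$ whose other elements $f$ all satisfy $f\succ_ie$. The set $M+e$ contains at most one circuit of $\mathbf M_i$. Moreover, $f\succ_ie$ holds exactly when both $f>_i^+e$ and $f>_i^-e$. By Lemma 3.3, side $i$ therefore does not weakly prefer $e$ if and only if it rejects $e$ at $M$ under both tie-breakings.

Suppose that $(X,Y)$ is a common fixed point. By Lemmas 3.2 and 3.3, $Y\setminus X$ is a matching. Side $H$ weakly prefers no edge of $X$, and side $R$ weakly prefers no edge of $E\setminus Y$. Hence this matching is super-stable.

Conversely, let $M$ be super-stable. Let $X$ consist of the edges outside $M$ that $H$ does not weakly prefer, and put $Y:=X\cup M$. Then $R$ weakly prefers no edge of $E\setminus Y$. By Lemma 3.2, $(X,Y)$ is fixed by both maps. ∎

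**Theorem 6.2.** *For arbitrary matroids and weak orders on both sides, finding a minimum-cost super-stable matching or showing that none exists is solvable in $O(m^{7/8}\log^2m)$ rounds of rank queries.*

*Proof.* The maps $\Phi^+$ and $\Phi^-$ are admissible by Lemmas 3.2 and 3.3, and a round of queries to them takes one round of rank queries. Theorem 4.7 bounds the cost of Step 1. Steps 2 and 3 are a closure problem [21] and use no queries. Correctness follows from Lemma 6.1. ∎

**Corollary 6.3.** *In the same setting, finding a weakly stable matching of at least $2/3$ of the maximum size of a weakly stable matching is solvable in $O(m^{7/8}\log^2m)$ rounds of rank queries.*

*Proof.* Csáji, Király, and Yokoi [7, Section 3] replace every element by three parallel copies in both matroids. They define two linear orders on the copies from the weak orders alone. They prove that every stable matching of this strict instance projects to a weakly stable matching of at least $2/3$ of the maximum size. A rank query on the copies is one rank query on their projection. Hence Theorem 5.1 applies with $3m$ elements. ∎

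## 7 CONCLUSION

We have shown that stable matchings for substitutable and size-monotone choice functions, and super-stable matchings under matroid constraints, can be found with sublinearly many rounds of choice or rank queries. The preference lists may be arbitrary. We do not know the best possible exponent. It also remains open whether a sublinear bound holds for strongly stable matchings with general lists, for independence oracles, or for the total parallel running time.

## REFERENCES

[1] J. Blikstad. 2022. Sublinear-Round Parallel Matroid Intersection. In *Proceedings of ICALP 2022*.

[2] J. Blikstad and T.-W. Tu. 2025. Efficient Matroid Intersection via a Batch-Update Auction Algorithm. In *Proceedings of SOSA 2025*.

[3] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. 2019. Complexity of Highly Parallel Non-Smooth Convex Optimization. In *Proceedings of NeurIPS 2019*.

[4] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. 2023. ReSQueing Parallel and Private Stochastic Convex Optimization. In *Proceedings of FOCS 2023*.

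[5] D. Chakrabarty, Y. Chen, and S. Khanna. 2021. A Polynomial Lower Bound on the Number of Rounds for Parallel Submodular Function Minimization and Matroid Intersection. arXiv:2111.07474.

[6] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. 2023. Parallel Submodular Function Minimization. In *Proceedings of NeurIPS 2023*.

[7] G. Csáji, T. Király, and Y. Yokoi. 2022. Approximation Algorithms for Matroidal and Cardinal Generalizations of Stable Matching. arXiv:2208.09583. Preliminary version in *Proceedings of SOSA 2023*.

[8] T. Feder. 1995. *Stable Networks and Product Graphs*. Memoirs of the American Mathematical Society 555.

[9] T. Feder, N. Megiddo, and S. A. Plotkin. 2000. A Sublinear Parallel Algorithm for Stable Matching. *Theoretical Computer Science* 233, 297–308.

[10] T. Fleiner. 2003. A Fixed-Point Approach to Stable Matchings and Some Applications. *Mathematics of Operations Research* 28, 1, 103–126.

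[11] T. Fleiner. 2010. The Stable Roommates Problem with Choice Functions. *Algorithmica* 58, 82–101.

[12] D. Gale and L. S. Shapley. 1962. College Admissions and the Stability of Marriage. *The American Mathematical Monthly* 69, 1, 9–15.

[13] J. W. Hatfield and P. R. Milgrom. 2005. Matching with Contracts. *American Economic Review* 95, 4, 913–935.

[14] R. W. Irving. 1994. Stable Marriage and Indifference. *Discrete Applied Mathematics* 48, 3, 261–272.

[15] N. Kamiyama. 2019. Many-to-Many Stable Matchings with Ties, Master Preference Lists, and Matroid Constraints. In *Proceedings of AAMAS 2019*, 583–591.

[16] N. Kamiyama. 2020. A Matroid Generalization of the Super-Stable Matching Problem. arXiv:2010.03820.

[17] N. Kamiyama. 2022. Strongly Stable Matchings under Matroid Constraints. arXiv:2208.11272.

[18] N. Kamiyama. 2026. Non-uniformly Stable Common Independent Sets. arXiv:2601.11153.

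[19] F. Kojima, A. Tamura, and M. Yokoo. 2018. Designing Matching Mechanisms under Constraints: An Approach from Discrete Convex Analysis. *Journal of Economic Theory* 176, 803–833.

[20] E. W. Mayr and A. Subramanian. 1992. The Complexity of Circuit Value and Network Stability. *Journal of Computer and System Sciences* 44, 2, 302–323.

[21] J.-C. Picard. 1976. Maximal Closure of a Graph and Applications to Combinatorial Problems. *Management Science* 22, 11, 1268–1272.

[22] B. Spieker. 1995. The Set of Super-Stable Marriages Forms a Distributive Lattice. *Discrete Applied Mathematics* 58, 1, 79–84.
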